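# Exact Generalizability in Constrained Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned by Inverse Reinforcement Learning (IRL) should reproduce the expert's behavior in new environments. For constrained Markov decision processes with a steep, strictly convex regularization, Schlaginhaufen and Kamgarpour (2023) proved that generalizing to nearby transition laws and to *all* constraint thresholds requires identifying the reward up to a constant. We determine which rewards generalize when the thresholds are restricted or the regularization is not steep. On a nondegenerate, connected set of environments in which the transition law varies freely, identification up to a constant is necessary if and only if no inequality constraint is active throughout. We also describe the generalizing rewards explicitly, both with and without regularization. Locally, we obtain a polyhedral description for any convex set of transition laws and arbitrarily degenerate safety constraints. Finally, we prove those authors' conjecture on neighborhoods of thresholds for every affine reward class, and show that it does not extend to all convex classes.

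## 1 Introduction

IRL infers a reward from the behavior of an expert, usually in order to optimize that reward somewhere else. Many rewards explain the same behavior, so one needs to know which of them remain correct when the environment changes.

In safe reinforcement learning, the relevant changes are limited. The dynamics may drift and a safety budget may be adjusted, but the safety constraints are rarely switched off. A constraint that stays active can absorb errors in the learned reward. This paper determines which errors it absorbs.

**Related Work.** Potential shaping leaves optimal policies unchanged (Ng et al., 1999), and under entropy regularization it is the only ambiguity (Cao et al., 2021; Skalse et al., 2023). Cao et al. (2021) and Rolland et al. (2022) give conditions under which two experts determine the reward up to a constant. Kalouptsidi et al. (2021) study the related identification of counterfactuals in dynamic discrete choice. Without regularization, Amin and Singh (2016) show that two state-only rewards have the same optimal policies in all environments exactly when they are related by a positive affine map.

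The closest work is that of Schlaginhaufen and Kamgarpour (2023), henceforth SK23, on constrained Markov decision processes (CMDPs; Altman, 1999). They characterize the rewards that explain one expert, and prove the generalizability theorem recalled as Theorem 2.2 below. Its proof passes to an environment with no active inequality: large thresholds deactivate the safety constraints, and steepness deactivates the non-negativity constraints. In a footnote, they conjecture that a neighborhood of thresholds suffices when the reward class is unrestricted. Later work bounds the error of approximate transfer (Schlaginhaufen and Kamgarpour, 2024; Villin et al., 2026). It assumes steep regularization and no safety constraints, so again no inequality is active.

**Contribution.** Our first main result, Theorem 4.2, strengthens the generalizability theorem of SK23. It needs neither steepness nor large thresholds, and the threshold may even be fixed. Under a nondegeneracy assumption, it replaces these two sufficient conditions by one that is necessary and sufficient. It also gives the set of generalizing rewards, unless the expert stays at one vertex of the feasible set throughout. Theorem 4.4 proves the conjecture of SK23 for all affine reward classes, and Theorem 4.5 treats unregularized experts.

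Our second main result, Theorem 5.3, describes the rewards that generalize locally within an arbitrary convex set of transition laws. Under the assumptions of SK23 it is an exact equality, with no condition on the number or independence of the safety constraints. Proposition 5.6 then counts the experts needed when constraints are active.

## 2 Background

**Notation.** We write $\mathbf 1$ and $\mathbf 1_n$ for the all-one vectors in $\mathbb R^{nm}$ and $\mathbb R^n$, and $e_z$ for unit vectors. For a matrix $G$, $\operatorname{span}G$ is its column span and $G_I$ consists of the columns indexed by $I$. A matrix is *injective* if its columns are linearly independent. Inequalities between vectors or matrices are entrywise.

**Constrained Markov Decision Processes.** There are $n$ states and $m\ge2$ actions, and $\mathcal Z$ is the set of state-action pairs. We fix an initial distribution $\nu_0$, a discount factor $\gamma\in(0,1)$ and safety costs $\Psi\in\mathbb R^{nm\times k}$. Let $\mathfrak P\subset\mathbb R^{nm\times n}$ be the set of transition laws, and let $(E\eta)(s,a)=\eta(s)$. Put
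$$A_P:=E-\gamma P,\qquad \mathcal U^P:=\operatorname{span}A_P,\qquad p:=n(m-1).$$
For $P\in\mathfrak P$, selecting one row of $A_P$ per state gives an invertible matrix. Hence the space $\mathcal U^P$ of potential shaping terms has codimension $p$. It contains $\mathbf 1$, because $A_P\mathbf 1_n=(1-\gamma)\mathbf 1$.

The occupancy measures form the subset $\mathcal M^P=\{\mu\ge0:A_P^\top\mu=(1-\gamma)\nu_0\}$ of the simplex $\Delta_{\mathcal Z}$. An *environment* is a pair $\theta=(P,b)\in\mathfrak P\times\mathbb R^k$. We treat safety and non-negativity constraints together by setting $G:=[\Psi,\,-\mathrm{Id}]$ and $h^b:=(b,0)$, indexed by $\{1,\dots,k\}\sqcup\mathcal Z$. The feasible set is
$$\mathcal F^\theta:=\{\mu:\ A_P^\top\mu=(1-\gamma)\nu_0,\ G^\top\mu\le h^b\}.$$
Let $\mathcal I^\theta(\mu)$ be the set of inequalities active at $\mu$, and put $M_I(P):=[A_P,\,G_I]$. We write $\mathfrak T$ for the environments in which some feasible point has no active inequality. This is Slater's condition, in the form used in the proofs of SK23.

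The regularization $f:\Delta_{\mathcal Z}\to\mathbb R$ is continuous and convex, and
$$J(\mu,r):=r^\top\mu-f(\mu),\qquad \mathsf{RL}^\theta(r):=\operatorname*{argmax}_{\mu\in\mathcal F^\theta}J(\mu,r).$$
We use three properties that $f$ may have.

- It is *smooth at $\mu$* if it agrees near $\mu$ with a $C^1$ function on $\mathbb R^{nm}$. Then $\nabla f(\mu)$ is defined up to an irrelevant multiple of $\mathbf 1$.
- It is *strictly convex* if it is strictly convex on every $\mathcal M^P$.
- It is *steep* if it satisfies Assumption 4.9 of SK23, which makes its gradient blow up at the boundary. We use only the consequence that, in $\mathfrak T$, solutions are positive and $f$ is smooth at them (SK23, Corollary 4.10).

The negative Shannon entropy of the policy is strictly convex and steep. For $\nu_0>0$, the sparse Tsallis regularization (Lee et al., 2018) is strictly convex and smooth on every $\mathcal M^P$, but not steep.

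**Generalizability.** Fix a reward class $\mathcal R$, a true reward $r^E\in\mathcal R$, a training environment $\theta_0=(P_0,b_0)\in\mathfrak T$, and an expert $\mu^E\in\mathsf{RL}^{\theta_0}(r^E)$. The recovered rewards are $\mathsf{IRL}:=\{r\in\mathcal R:\mu^E\in\mathsf{RL}^{\theta_0}(r)\}$.

**Definition 2.1.** For a set $\mathcal T$ of test environments, let
$$\mathcal G(\mathcal T):=\{r\in\mathbb R^{nm}:\ \mathsf{RL}^\theta(r)=\mathsf{RL}^\theta(r^E)\text{ for all }\theta\in\mathcal T\}.$$
IRL *generalizes to $\mathcal T$* if $\mathsf{IRL}\subseteq\mathcal G(\mathcal T)$.

Since $r^E\in\mathsf{IRL}$, this agrees with Definition 4.11 of SK23. Determining $\mathcal G(\mathcal T)$ settles generalizability for all reward classes at once.

**Theorem 2.2** (SK23, Theorem 4.12). *Let $f$ be strictly convex and steep, and let $\mathcal P$ be a neighborhood of $P_0$ in $\mathfrak P$. IRL generalizes to $\mathcal P\times\mathbb R^k$ exactly when $\mathsf{IRL}\subseteq r^E+\operatorname{span}\mathbf 1$.*

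## 3 Dual Viewpoint

The results of this section are proved in Appendix A.

**Multipliers.** If $f$ is smooth at $\mu\in\mathcal F^\theta$, the multipliers of $r$ at $\mu$ are
$$\Lambda^\theta(r,\mu):=\{y\ge0:\ \operatorname{supp}y\subseteq\mathcal I^\theta(\mu),\ \ r-\nabla f(\mu)-Gy\in\mathcal U^P\}.$$
The next two lemmas are standard (see Bonnans and Shapiro, 2000). The first assertion is the smooth case of Theorem 4.5 of SK23.

**Lemma 3.1.** *Let $f$ be smooth at $\mu\in\mathcal F^\theta$. Then $\mu\in\mathsf{RL}^\theta(r)$ if and only if $\Lambda^\theta(r,\mu)\ne\emptyset$. For $y\in\Lambda^\theta(r,\mu)$ and $\mu'\in\mathcal M^P$,*
$$J(\mu,r)-J(\mu',r)=\big[f(\mu')-f(\mu)-\nabla f(\mu)^\top(\mu'-\mu)\big]+y^\top(h^b-G^\top\mu').\tag{1}$$
*Consequently:*

*(a) If $\mu$ is optimal for $r$ and $r'$, then $r-r'\in\operatorname{span}M_{\mathcal I^\theta(\mu)}(P)$.*

*(b) If $r$ and $r'$ have multipliers at $\mu$ with the same support, then $\mathsf{RL}^\theta(r)=\mathsf{RL}^\theta(r')$.*

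**Lemma 3.2.** *The set $\mathfrak T$ is open in $\mathfrak P\times\mathbb R^k$. Let $\theta_j\to\theta$ in $\mathfrak T$ and $\mu_j\in\mathsf{RL}^{\theta_j}(r)$.*

*(a) Every accumulation point of $(\mu_j)$ lies in $\mathsf{RL}^\theta(r)$.*

*(b) Suppose $\mu_j\to\mu$ and $f$ is smooth at $\mu$. Then eventually $\mathcal I^{\theta_j}(\mu_j)\subseteq\mathcal I^\theta(\mu)$. Any sequence $y_j\in\Lambda^{\theta_j}(r,\mu_j)$ is bounded, and its accumulation points lie in $\Lambda^\theta(r,\mu)$.*

**Persistent Subspaces.** Lemma 3.1(a) leads us to ask how $\operatorname{span}M_B(P)$ moves with $P$ when the index set $B$ is fixed.

**Lemma 3.3.** *If $[\mathbf 1,G_B]$ is injective and $|B|\le p$, then $M_B(P)$ is injective for a dense set of $P\in\mathfrak P$.*

For a convex set $\mathcal P\subseteq\mathfrak P$, define
$$\mathcal W_B:=\{d\in\mathbb R^{nm}:\ \operatorname{rank}[M_B(P),\,d]\le n+|B|\ \text{ for all }P\in\mathcal P\}.\tag{2}$$
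Suppose $M_B(\bar P)$ is injective for some $\bar P\in\mathcal P$. Let $R$ be the first $n$ rows of its pseudoinverse, and let $Q$ be the orthogonal projector onto the complement of its span.

**Proposition 3.4.** *(a) The following are equivalent:*

- *$d\in\mathcal W_B$;*
- *$d\in\operatorname{span}M_B(P)$ for all $P\in\mathcal P$ near $\bar P$;*
- *$Q(XR)^jd=0$ for all $X\in\operatorname{span}(\mathcal P-\bar P)$ and $0\le j<n$.*

*In particular, $\mathcal W_B$ is a linear subspace.*

*(b) If $\mathcal P$ has nonempty interior in $\mathfrak P$, then $\mathcal W_B=\operatorname{span}[\mathbf 1,G_B]$ for $|B|<p$, and $\mathcal W_B=\mathbb R^{nm}$ for $|B|=p$.*

*(c) Suppose the rows vary independently, so that $\mathcal P=\prod_z\mathcal P_z$, and put $\mathcal L_z:=\operatorname{span}(\mathcal P_z-\mathcal P_z)$. Draw an edge $z\to z'$ if $Re_z\not\perp\mathcal L_{z'}$. Let $Z$ be the set of pairs with a path, possibly of length zero, to some $z'$ with $Qe_{z'}\neq0$. Then*
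$$\mathcal W_B=\{d:\ Qd=0\text{ and }Rd\perp\mathcal L_z\text{ for all }z\in Z\}.$$

Part (c) computes $\mathcal W_B$ by linear algebra and one graph search. Parts (a) and (c) adapt the rank tests for matrix spaces of Ivanyos et al. (2015, Lemma 12 and Theorem 14).

## 4 Global Generalizability

We call $\mathcal T$ *open in $P$* if, for each $(P,b)\in\mathcal T$, it contains $(P',b)$ for all $P'\in\mathfrak P$ near $P$. This places no condition on the thresholds. Let $I(\theta)$ be the set of inequalities active on all of $\mathsf{RL}^\theta(r^E)$. The inequalities that are *always active* are
$$I^*:=\bigcap_{\theta\in\mathcal T}I(\theta).$$
The results of this section are proved in Appendix B.

**Strictly Convex Regularization.** Parts (b) and (c) of our first main result use the following assumption.

**Assumption 4.1** (Nondegeneracy). The set $\mathcal T$ is connected. For every $\theta\in\mathcal T$, the matrix $[\mathbf 1,G_{I(\theta)}]$ is injective and $|I(\theta)|\le p$.

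For connected $\mathcal T\subseteq\mathfrak T$, this holds for every reward in each of two basic settings:

- $f$ is steep, $[\mathbf 1,\Psi]$ is injective, and $k\le p$;
- $f$ is arbitrary, $k=0$, and $\nu_0>0$.

Let $\mathcal T^\circ$ be the set of $\theta\in\mathcal T$ for which $M_{I(\theta)}(P)$ is injective. In the setting of the next theorem, $r^E$ has a unique multiplier $y^\theta$ at each such $\theta$. Put $\underline y_i:=\inf_{\theta\in\mathcal T^\circ}y_i^\theta$ for $i\in I^*$.

**Theorem 4.2.** *Let $\mathcal T\subseteq\mathfrak T$ be nonempty and open in $P$. Let $f$ be strictly convex, and smooth at the solution $\mu^\theta$ for $r^E$ in every $\theta\in\mathcal T$.*

*(a) For every $\theta\in\mathcal T$ with $\operatorname{rank}[\mathbf 1,G_{I(\theta)}]\le p$,*
$$\mathcal G(\mathcal T)\subseteq r^E+\operatorname{span}[\mathbf 1,G_{I(\theta)}].$$

*(b) Under Assumption 4.1, if $|I^*|<p$, then*
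$$\mathcal G(\mathcal T)=r^E+\operatorname{span}\mathbf 1+\{G_{I^*}u:\ u\ge-\underline y\}.\tag{3}$$

*(c) Under Assumption 4.1, $\mathcal G(\mathcal T)=r^E+\operatorname{span}\mathbf 1$ if and only if $I^*=\emptyset$.*

Theorem 2.2 follows from (a), since steepness and a large threshold give $I(\theta)=\emptyset$. Part (c) shows what these hypotheses are needed for. It is enough that each inequality is inactive somewhere, possibly in a different environment for each one.

Formula (3) has a simple reading. The learned reward may overvalue an always active safety cost by any amount, and may undervalue it by at most its smallest multiplier. It may also be wrong on pairs that are never used, as long as it does not make them attractive. Apart from constants, no other error is allowed. In the excluded case $|I^*|=p$, the same $p$ inequalities are active in every environment. Section 5 shows that an open set of rewards can then generalize.

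**Example 4.3.** We extend Example 4.4 of SK23 to $n\ge2$ states. Take $m=2$, $\nu_0>0$, the Shannon regularization with weight one, $\Psi(s,a_1)=0$, $\Psi(s,a_2)=1$, and $r^E=2\Psi$. Let $\sigma:=1/(1+\exp(-2))\approx0.88$.

Here $\nabla f(\mu)(s,a)=\log\pi^\mu(a|s)$. For $0<b\le\sigma$ and any $P$, Lemma 3.1 shows that the expert plays $a_2$ with probability $b$ in every state. The multiplier is $2-\log\frac b{1-b}$. For $b>\sigma$, the constraint is inactive. Theorem 4.2 gives
$$\mathcal G\big(\mathfrak P\times(0,\bar b]\big)=\begin{cases}\operatorname{span}\mathbf 1+\{c\Psi:\ c\ge\log\frac{\bar b}{1-\bar b}\},&\bar b\le\sigma,\\[2pt] \operatorname{span}\mathbf 1+2\Psi,&\bar b>\sigma.\end{cases}$$
Now let $\bar b\le\sigma$ and list the constraint twice, with separate thresholds in $(0,\bar b]$. This leaves $\mathcal G$ unchanged but makes $I^*$ empty. Hence Assumption 4.1 cannot be dropped from (c).

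**Affine Reward Classes.** In Example 4.3, take $b_0=3/4$, $\bar b=4/5$ and $\mathcal R=\{c\Psi:2\le c\le3\}$. Every reward in $\mathcal R$ is recovered and generalizes. Thus, for general convex classes, Theorem 2.2 becomes false if $\mathbb R^k$ is replaced by a neighborhood of $b_0$. For affine classes it remains true.

**Theorem 4.4.** *Let $\mathcal R$ be an affine subspace, let $\mu^E>0$, and let $f$ be smooth at $\mu^E$. For any neighborhood $\mathcal T$ of $\theta_0$ in $\mathfrak P\times\mathbb R^k$, IRL generalizes to $\mathcal T$ if and only if $\mathsf{IRL}\subseteq r^E+\operatorname{span}\mathbf 1$.*

The case $\mathcal R=\mathbb R^{nm}$ proves the conjecture of SK23. Strict convexity is not needed.

**No Regularization.** For $f=0$, positive scaling is a further invariance. We say that the expert *switches* at $\theta_1\in\mathcal T$ if $I(\cdot)$ is not constant on any neighborhood of $\theta_1$ in $\mathcal T$.

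**Theorem 4.5.** *Let $f=0$. Let $\mathcal T\subseteq\mathfrak T$ be connected and open in $P$, with $\mathcal T^\circ=\mathcal T$. Suppose the expert switches at some $(P_1,b_1)\in\mathcal T$ with $P_1>0$. Then $r^E$ has a unique multiplier $y^\theta$ in each $\theta\in\mathcal T$, and*
$$\mathcal G(\mathcal T)=\operatorname{span}\mathbf 1+\big\{c\,(r^E+G_{I^*}u):\ c>0,\ \ u>-y^\theta_{I^*}\text{ for all }\theta\in\mathcal T\big\}.$$

For $k=0$ and $\nu_0>0$, the condition $\mathcal T^\circ=\mathcal T$ is automatic. One switch, inside an arbitrarily small connected open set, then determines the reward up to a positive affine map on all pairs that are ever optimal. Amin and Singh (2016) obtain affine identification of state-only rewards using all environments.

## 5 Local Generalizability

We now drop Assumption 4.1 and restrict the transition law to an arbitrary convex set $\mathcal P\subseteq\mathfrak P$ containing $P_0$. This covers mixtures of finitely many laws, as well as changes confined to some transitions. Let
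$$\mathcal T_\varepsilon:=\{\theta\in\mathcal P\times\mathbb R^k:\|\theta-\theta_0\|<\varepsilon\},\qquad\mathcal G_{\rm loc}:=\bigcup_{\varepsilon>0}\mathcal G(\mathcal T_\varepsilon).$$
The results of this section are proved in Appendix C.

**Regular Rewards.** We replace steepness and strict convexity by a weaker condition.

**Definition 5.1.** A reward $r$ is *regular* at $\theta_0$ if $\mathsf{RL}^{\theta_0}(r)=\{\mu\}$, $f$ is smooth at $\mu$, and every $y\in\Lambda^{\theta_0}(r,\mu)$ satisfies:

(i) $y_z>0$ whenever $\mu(z)=0$;

(ii) $\mu$ remains the only solution when the safety constraints with $y_i=0$ are deleted.

Steepness makes (i) vacuous, and strict convexity implies (ii). Thus every reward is regular under the assumptions of Theorem 2.2. For other regularizations, including $f=0$, regularity is generic in the manner of Spingarn and Rockafellar (1979).

**Proposition 5.2.** *Let $\nu_0>0$ and let $f$ be smooth on $\mathcal M^{P_0}$. For almost every $(r,b)$ with $(P_0,b)\in\mathfrak T$, the reward $r$ is regular at $(P_0,b)$ and has a unique multiplier, whose support is the active set.*

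**Characterization.** Let $r^E$ be regular at $\theta_0$. By Lemma 3.2, the polyhedron $\Lambda:=\Lambda^{\theta_0}(r^E,\mu^E)$ is bounded. We call the supports of its vertices *binding sets*. Vertices of the multiplier set are a familiar tool in sensitivity analysis (Ralph and Dempe, 1995).

If $B$ is the support of a vertex $y^B$, then $M_B(P_0)$ is injective. Otherwise a kernel vector would let us move $y^B$ in two opposite directions within $\Lambda$. With $\mathcal W_B$ as in (2), define
$$\mathcal D:=\bigcap_{B\text{ binding}}\Big[\big(r^E+\mathcal W_B\big)\cap\big(\nabla f(\mu^E)+\mathcal U^{P_0}+\{G_Bu:u>0\}\big)\Big],\tag{4}$$
where $\{G_Bu:u>0\}=\{0\}$ for $B=\emptyset$. This set contains $r^E$ and is given by finitely many linear equations and strict inequalities. Computing it does not require solving any test environment.

**Theorem 5.3.** *Let $r^E$ be regular at $\theta_0$. Then*
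$$\mathcal D\subseteq\mathcal G_{\rm loc}\subseteq\operatorname{cl}\mathcal D.$$
*Each compact subset of $\mathcal D$ lies in a single $\mathcal G(\mathcal T_\varepsilon)$. Every reward in $\mathcal G_{\rm loc}$ that is regular at $\theta_0$ lies in $\mathcal D$. If $\mu^E>0$, then $\mathcal G_{\rm loc}=\mathcal D$.*

For $\mathcal P=\mathfrak P$, Proposition 3.4(b) yields a dichotomy. If some binding set has $|B|<p$, every generalizing reward lies in $r^E+\operatorname{span}[\mathbf 1,G_B]$. If all binding sets have size $p$, an open set of rewards generalizes locally.

Let $\mathcal D^\theta$ denote the set (4) formed at $\theta$ instead of $\theta_0$. The local result gives a global one under the assumptions of SK23 alone.

**Corollary 5.4.** *Let $f$ be strictly convex and steep, and let $\mathcal T\subseteq\mathfrak T$ be a relatively open subset of $\mathcal P\times\mathbb R^k$. Then $\mathcal G(\mathcal T)=\bigcap_{\theta\in\mathcal T}\mathcal D^\theta$.*

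When $\mathcal P$ is not full-dimensional, a constraint can absorb much more than multiples of its own cost.

**Example 5.5.** Take the Shannon regularization. Let one row $z$ of $P$ vary freely, fix the other rows, and impose the single constraint $\mu(z)\le b$. Since $m\ge2$, we have $e_z\notin\mathcal U^{P_0}$, so the multiplier is unique.

If it is zero, then $B=\emptyset$ and $Qe_z\ne0$. Proposition 3.4(c) and Theorem 5.3 give $\mathcal G_{\rm loc}=r^E+\operatorname{span}\mathbf 1$. If it is positive, then $G_B=e_z$, so $Qe_z=0$ and $Re_z=0$. Hence $z\notin Z$, and $\mathcal G_{\rm loc}\supseteq r^E+\mathcal U^{P_0}$. One binding constraint makes every potential shaping term locally harmless.

**Multiple Experts.** With no active inequality, two generic experts identify the reward up to a constant (Rolland et al., 2022; SK23). Active inequalities can raise the number needed to $n$. Below, the dimension of a set is that of its affine hull.

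**Proposition 5.6.** *Let $r^E$ be regular at $\theta_0$. Suppose $B=\mathcal I^{\theta_0}(\mu^E)$ is its only binding set and $q:=p-|B|\ge1$. For all $P_1,\dots,P_\ell$ in some neighborhood of $P_0$ in $\mathfrak P$,*
$$\dim\mathcal G\big(\{P_1,\dots,P_\ell\}\times\{b_0\}\big)\ge\max\{nm-\ell q,\ |B|+1\},$$
*with equality for almost every choice.*

For $\mathcal P=\mathfrak P$, the set $\mathcal G_{\rm loc}$ has dimension $|B|+1$. Hence $1+\lceil(n-1)/q\rceil$ nearby experts are necessary, and generically sufficient, to reduce the ambiguity to that dimension.

## 6 Limitations and Future Work

Our results concern finite CMDPs, exact optimality, and regularizations that are smooth at the relevant solutions. When $\mu^E$ has zero entries, Theorem 5.3 does not decide non-regular rewards on the relative boundary of $\mathcal D$. The number of binding sets may also be large for degenerate constraints, so we claim no efficient algorithm in that case. A natural next step is to combine these descriptions with finite-sample bounds.

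## 7 Summary

We characterized the rewards that generalize in the presence of active inequality constraints. On nondegenerate test sets in which the transition law varies freely, identification up to a constant is necessary exactly when no inequality is always active. For convex sets of transition laws, local generalizability is described by a polyhedron built from the expert's multipliers. For affine reward classes, any neighborhood of thresholds already forces identification up to a constant.

## A Proofs for Section 3

The projection in A.2 and the use of polynomial minors in A.3 follow the proof of Theorem 4.12 in SK23.

### A.1 Proof of Lemma 3.1

By concavity, $\mu$ is optimal if and only if $r-\nabla f(\mu)$ lies in the normal cone of the polyhedron $\mathcal F^\theta$ at $\mu$. That cone is $\mathcal U^P+\operatorname{cone}\{G_i:i\in\mathcal I^\theta(\mu)\}$. Identity (1) follows from $\mu-\mu'\perp\mathcal U^P$ and $y^\top G^\top\mu=y^\top h^b$.

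For (a), subtract the two optimality conditions. For (b), both terms on the right of (1) are non-negative on $\mathcal F^\theta$, so $\mu'$ is optimal exactly when both vanish. This condition depends only on $\mu$ and $\operatorname{supp}y$. ∎

### A.2 Proof of Lemma 3.2

Let $\theta_j=(P_j,b_j)\to\theta\in\mathfrak T$, and let $\bar\mu$ be strictly feasible for $\theta$. Let $\bar\mu_j$ be its orthogonal projection onto $\{\mu:A_{P_j}^\top\mu=(1-\gamma)\nu_0\}$. Since $A_P$ is injective, $\bar\mu_j\to\bar\mu$. For large $j$, all entries of $h^{b_j}-G^\top\bar\mu_j$ are therefore at least some $\delta>0$. This proves openness.

We have $J(\mu_j,r)\ge J(\bar\mu_j,r)$. So an accumulation point $\mu$ is feasible for $\theta$ and satisfies $J(\mu,r)\ge J(\bar\mu,r)$. Strictly feasible points are dense in $\mathcal F^\theta$, which proves (a).

For (b), inactive inequalities stay inactive under small perturbations. Applying (1) with $\mu'=\bar\mu_j$ gives $\delta\|y_j\|_1\le2\max_{\Delta_{\mathcal Z}}|J(\cdot,r)|$. The conditions defining a multiplier pass to the limit, because $\nabla f$ and the projector onto $\mathcal U^P$ are continuous. ∎

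### A.3 Proof of Lemma 3.3

As $P$ ranges over the affine hull $\operatorname{aff}\mathfrak P$, the matrix $A_P$ ranges over all $A$ with $A\mathbf 1_n=(1-\gamma)\mathbf 1$. Hence, for any $x_1,\dots,x_{n-1}\in\mathbb R^{nm}$,
$$\operatorname{span}A_P=\operatorname{span}(\mathbf 1,x_1,\dots,x_{n-1})\quad\text{for some }P\in\operatorname{aff}\mathfrak P.\tag{5}$$
Since $n+|B|\le nm$, we can choose the $x_i$ so that $M_B(P)$ is injective. Some maximal minor is then a nonzero polynomial on $\operatorname{aff}\mathfrak P$. Its zero set is nowhere dense in $\mathfrak P$. ∎

### A.4 Proof of Proposition 3.4

**(a)** The rank condition in (2) says that certain polynomials in $P$ vanish. Every neighborhood of $\bar P$ in $\mathcal P$ contains a nonempty open subset of $\operatorname{aff}\mathcal P$. So the polynomials vanish near $\bar P$ in $\mathcal P$ if and only if they vanish on $\operatorname{aff}\mathcal P$. Near $\bar P$ the matrix $M_B(P)$ is injective, and the rank condition reads $d\in\operatorname{span}M_B(P)$. This proves the first equivalence.

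Since $RA_{\bar P}=\mathrm{Id}$ and $RG_B=0$,
$$M_B(\bar P+tX)=(\mathrm{Id}-t\gamma XR)\,M_B(\bar P).$$
The polynomials therefore vanish on the line $\bar P+\mathbb RX$ if and only if $Q(\mathrm{Id}-t\gamma XR)^{-1}d=0$ for all small $t$. By the Neumann series, this means $Q(XR)^jd=0$ for all $j\ge0$. The vectors $(XR)^jd$ lie in $\operatorname{span}[d,X]$, which has dimension at most $n$ because $X\mathbf 1_n=0$. Hence those with $j<n$ span them all.

**(b)** If $|B|=p$, then $Q=0$. Otherwise choose $z$ with $Qe_z\ne0$, and let $d\in\mathcal W_B$. The equation $QXRd=0$ with $X=e_zv^\top$ gives $v^\top Rd=0$ for all $v\perp\mathbf 1_n$. So $Rd$ is constant. Since $Qd=0$,
$$d\in A_{\bar P}Rd+\operatorname{span}G_B\subseteq\operatorname{span}[\mathbf 1,G_B].$$
The reverse inclusion holds because $\mathbf 1\in\mathcal U^P$ for all $P$.

**(c)** Call the claimed space $\mathcal V$. The admissible $X$ are those whose row $z$ lies in $\mathcal L_z$ for each $z$. If $z\notin Z$, then $Qe_z=0$ and $z$ has no edge into $Z$, so $e_z\in\mathcal V$. For $d\in\mathcal V$, the vector $XRd$ is supported outside $Z$ and thus lies in $\mathcal V$. By (a), $\mathcal V\subseteq\mathcal W_B$.

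Conversely, let $d\notin\mathcal V$. If $Qd\ne0$, then $d\notin\mathcal W_B$. Otherwise, take a shortest path $z_1\to\dots\to z_\ell$ with $Rd\not\perp\mathcal L_{z_1}$ and $Qe_{z_\ell}\ne0$. Choose $v_i\in\mathcal L_{z_i}$ with $v_1^\top Rd\ne0$ and $v_i^\top Re_{z_{i-1}}\ne0$ for $i>1$. Put $X=\sum_ie_{z_i}v_i^\top$. Minimality gives
$$v_i^\top Rd=0\ \ (i>1),\qquad v_i^\top Re_{z_j}=0\ \ (i>j+1),\qquad Qe_{z_i}=0\ \ (i<\ell).$$
By induction, for $1\le j\le\ell$ the vector $(XR)^jd$ is a combination of $e_{z_1},\dots,e_{z_j}$ with nonzero last coefficient. Hence $Q(XR)^\ell d\ne0$, and the proof of (a) gives $d\notin\mathcal W_B$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

By Lemma 3.2, the map $\theta\mapsto\mu^\theta$ is continuous on $\mathcal T$, and
$$I(\theta')\subseteq I(\theta)\quad\text{for all }\theta'\in\mathcal T\text{ near }\theta.\tag{6}$$

**Step 1: Part (a).** Let $r^E+d\in\mathcal G(\mathcal T)$ and $\theta=(P,b)$. Choose $B\subseteq I(\theta)$ such that the columns of $[\mathbf 1,G_B]$ form a basis of $\operatorname{span}[\mathbf 1,G_{I(\theta)}]$. Then $|B|<p$.

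By (6), Lemma 3.1(a) and $\mathbf 1\in\mathcal U^{P'}$, we have $d\in\operatorname{span}M_B(P')$ for all $P'$ in an open neighborhood of $P$ in $\mathfrak P$. By Lemma 3.3, this neighborhood contains a $\bar P$ with $M_B(\bar P)$ injective. Proposition 3.4(a,b) with $\mathcal P=\mathfrak P$ gives $d\in\operatorname{span}[\mathbf 1,G_B]$.

**Step 2: The inclusion in (a) holds at every $\theta$.** Assume the hypotheses of (b), and let $r^E+d\in\mathcal G(\mathcal T)$. Some $\theta$ has $|I(\theta)|<p$. Otherwise (6) would make $I(\cdot)$ locally constant, hence constant, giving $|I^*|=p$.

Consider $\mathcal T_d:=\{\theta\in\mathcal T:d\in\operatorname{span}[\mathbf 1,G_{I(\theta)}]\}$. By (a), it contains every $\theta$ with $|I(\theta)|<p$, so it is nonempty. It is closed in $\mathcal T$ by (6). It is also open, because for $\theta'$ near $\theta\in\mathcal T_d$ either $I(\theta')=I(\theta)$ or $|I(\theta')|<|I(\theta)|\le p$. By connectedness, $\mathcal T_d=\mathcal T$.

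**Step 3: The coefficients are constant.** For each $\theta$ there is now a unique representation
$$d=c^\theta\mathbf 1+Gu^\theta,\qquad\operatorname{supp}u^\theta\subseteq I(\theta).$$
By (6), the representation at a nearby $\theta'$ is also one at $\theta$, so the two coincide. Thus $u^\theta$ equals a fixed vector $u$, which must be supported in $I^*$.

**Step 4: The bounds on $u$.** The set $\mathcal T^\circ$ is dense in $\mathcal T$, by (6) and Lemma 3.3 applied to $I(\theta)$. Let $r=r^E+c\mathbf 1+Gu$ with $\operatorname{supp}u\subseteq I^*$. For $\theta\in\mathcal T^\circ$, the only candidate for a multiplier of $r$ at $\mu^\theta$ is $y^\theta+u$. Hence $\mu^\theta\in\mathsf{RL}^\theta(r)$ for all $\theta\in\mathcal T^\circ$ if and only if $u_{I^*}\ge-\underline y$.

In that case, density, continuity of $\mu^\theta$ and Lemma 3.2(a) give $\mu^\theta\in\mathsf{RL}^\theta(r)$ for all $\theta\in\mathcal T$. Strict convexity then gives $r\in\mathcal G(\mathcal T)$. This proves (b).

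**Step 5: Part (c).** If $I^*=\emptyset$, apply (b). If $i\in I^*$, adding $e_i$ to a multiplier of $r^E$ gives a multiplier of $r^E+G_i$ in every environment. So $r^E+G_i\in\mathcal G(\mathcal T)$, while $G_i\notin\operatorname{span}\mathbf 1$ by Assumption 4.1. ∎

### B.2 Proof of Theorem 4.4

Adding a constant changes no solution set, which proves one direction. For the other, suppose $\mathsf{IRL}\subseteq\mathcal G(\mathcal T)$.

**Step 1: $\mathsf{IRL}$ is a union of lines through one point.** Among all pairs $(r,y)$ with $r\in\mathcal R$ and $y\in\Lambda^{\theta_0}(r,\mu^E)$, choose one with $B=\operatorname{supp}y$ minimal. Slightly raise the thresholds outside $B$ to obtain $\theta_1\in\mathcal T$. Since $\mu^E>0$, we have $\mathcal I^{\theta_1}(\mu^E)=B$. The multiplier $y$ shows that $\mu^E\in\mathsf{RL}^{\theta_1}(r)$.

Let $r+d\in\mathsf{IRL}$. Then $\mu^E\in\mathsf{RL}^{\theta_1}(r+d)$, so $r+d$ has a multiplier $y'$ supported in $B$. For $t\in\mathbb R$, the vector $y+t(y'-y)$ is a multiplier of $r+td\in\mathcal R$ at $\theta_0$ whenever it is non-negative. If $y'\ne y$, this line meets the boundary of the orthant $\mathbb R^B_+$, contradicting minimality. Hence $y'=y$, and $r+td\in\mathsf{IRL}$ for all $t$.

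**Step 2: The direction $d$ is constant.** For $P$ near $P_0$, we have $\theta=(P,b_0)\in\mathcal T\cap\mathfrak T$. Any $\mu\in\mathsf{RL}^\theta(r)$ is optimal for all $r+td$. Letting $t\to\pm\infty$ gives $d^\top(\mu-\mu')=0$ for all $\mu'\in\mathcal F^\theta$. By strict feasibility these differences span $(\mathcal U^P)^\perp$, so $d\in\mathcal U^P$.

Proposition 3.4(a,b) with $B=\emptyset$ gives $d\in\operatorname{span}\mathbf 1$. Thus $\mathsf{IRL}\subseteq r+\operatorname{span}\mathbf 1$, and $r^E\in\mathsf{IRL}$ completes the proof. ∎

### B.3 Proof of Theorem 4.5

Solution sets are convex, so we can choose $\mu^\theta\in\mathsf{RL}^\theta(r^E)$ with active set exactly $I(\theta)$. Let $r\in\mathcal G(\mathcal T)$.

**Step 1: Multipliers.** By Lemma 3.1 and $\mathcal T^\circ=\mathcal T$, there are unique decompositions
$$r^E=A_P\eta^\theta+Gy^\theta,\qquad r=A_P\zeta^\theta+Gw^\theta\tag{7}$$
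with $y^\theta,w^\theta$ supported in $I(\theta)$. Both vectors are non-negative.

Both supports equal $I(\theta)$. Indeed, suppose $w^\theta_i=0$ for some $i\in I(\theta)$. Injectivity gives an $x$ with $A_P^\top x=0$, $G_i^\top x=-1$, and $G_j^\top x=0$ for the other $j\in I(\theta)$. For small $t>0$, the point $\mu^\theta+tx$ is optimal for $r$ and has $i$ inactive, a contradiction. The same argument applies to $y^\theta$.

By (1) with $\mu'=\mu^\theta$, a multiplier at any solution is supported in $I(\theta)$, so it is the one in (7). Lemma 3.2 now shows that $y^\theta$ and $w^\theta$ are continuous in $\theta$. So are $\eta^\theta$ and $\zeta^\theta$. In particular,
$$I(\theta')\supseteq I(\theta)\quad\text{for all }\theta'\in\mathcal T\text{ near }\theta.\tag{8}$$

**Step 2: $\eta^\theta$ is never a multiple of $\mathbf 1_n$.** The set of $\theta$ where it is such a multiple is closed. At such a $\theta$, the vector $A_P\eta^\theta$ does not depend on $P$. By (8), the same decomposition of $r^E$ is valid at all nearby $\theta'$. So the set is open, and $y^\theta$ is locally constant on it. If it were nonempty, it would be all of $\mathcal T$, and the expert would never switch.

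**Step 3: At the switch $\theta_1=(P_1,b_1)$, we have $\zeta^{\theta_1}\in\operatorname{span}(\mathbf 1_n,\eta^{\theta_1})$.** Put $B=I(\theta_1)$. By (8), some nearby $I(\theta')$ is strictly larger than $B$. It has size at most $p$, so $|B|<p$. Form $Q$ and $R$ at $P_1$, and choose $z$ with $Qe_z\ne0$.

Let $v\perp\mathbf 1_n,\eta^{\theta_1}$ and $P(t)=P_1+te_zv^\top$. Since $P_1>0$, we have $(P(t),b_1)\in\mathcal T$ for small $|t|$. Project $\mu^{\theta_1}$ onto
$$\{\mu:\ A_{P(t)}^\top\mu=(1-\gamma)\nu_0,\ \ G_B^\top\mu=h^{b_1}_B\}.$$
The projection is continuous at $t=0$, because $M_B(P_1)$ is injective. For small $|t|$ it is therefore feasible with active set $B$.

Since $A_{P(t)}\eta^{\theta_1}=A_{P_1}\eta^{\theta_1}$, the multiplier $y^{\theta_1}$ shows that this point is optimal for $r^E$. It is then optimal for $r$, so $r\in\operatorname{span}M_B(P(t))$. Proposition 3.4(a), applied to this segment, gives $(Qe_z)\,v^\top Rr=0$. As $Rr=\zeta^{\theta_1}$, we get $v\perp\zeta^{\theta_1}$, which proves the claim.

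**Step 4: Propagation.** Let $\mathcal T'$ be the set of $\theta$ with $\zeta^\theta=c\eta^\theta+c'\mathbf 1_n$ for some $c,c'$. It is nonempty by Step 3. By Step 2, it is closed and the coefficients are unique. For $\theta\in\mathcal T'$,
$$r=c\,r^E+(1-\gamma)c'\mathbf 1+Gu,\qquad u:=w^\theta-cy^\theta.$$
Insert the decomposition of $r^E$ at a nearby $\theta'$. By (8) and uniqueness in (7), we obtain $\zeta^{\theta'}=c\eta^{\theta'}+c'\mathbf 1_n$ and $w^{\theta'}=cy^{\theta'}+u$. Thus $\mathcal T'$ is open and $(c,c',u)$ is locally constant. By connectedness, $\mathcal T'=\mathcal T$, the triple is constant, and $\operatorname{supp}u\subseteq I^*$.

Since the expert switches, there are $\theta$ and $i\in I(\theta)\setminus I^*$. Then $w_i^\theta=cy_i^\theta$ gives $c>0$. Positivity of $w^\theta$ on $I^*$ gives $u_{I^*}/c>-y^\theta_{I^*}$ for every $\theta$. So $r$ has the stated form.

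Conversely, a reward of that form has the multiplier $c(y^\theta+u)$ at $\mu^\theta$, where $u$ is extended by zero. Its support is $I(\theta)$, and Lemma 3.1(b) applies. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.2

The optimal value $V(r,b)$ is convex in $r$ and concave in $b$. Every solution is a subgradient of $V(\cdot,b)$. By (1), the safety part $\xi\in\mathbb R^k$ of every multiplier is a supergradient of $V(r,\cdot)$. Convex functions are differentiable almost everywhere, so by Fubini's theorem both $\mu$ and $\xi$ are unique for almost every $(r,b)$. The exceptional sets here and below are measurable, being Boolean combinations of projections of $\sigma$-compact sets.

Since $\nu_0>0$, we can select in each state an action with $\mu(s,a)>0$. On these rows, the equation $r-\nabla f(\mu)-Gy=A_{P_0}\eta$ determines $\eta$ from $\xi$. The other rows then determine $y$. Thus $(\mu,y)$ is unique on a set $\mathcal O$ of full measure.

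Let $\mathcal N_i\subseteq\mathcal O$ be the set where inequality $i$ is active and $y_i=0$. Start from a point of $\mathcal N_i$.

- If $i$ is a safety constraint, raising $b_i$ preserves $(\mu,y)$ and makes $i$ inactive.
- If $i=z\in\mathcal Z$, lowering $r(z)$ by $t>0$ preserves $\mu$ and raises $y_z$ to $t$.

So $\mathcal N_i$ meets each line in the corresponding coordinate direction at most once, and has measure zero. Outside these sets, $\operatorname{supp}y$ is the active set, which gives (i). Condition (ii) follows because deleting inactive constraints does not affect a unique solution of a convex program. ∎

### C.2 Proof of Theorem 5.3 and Corollary 5.4

**Step 1: Sufficiency.** Suppose a compact set $\mathcal C\subseteq\mathcal D$ lies in no $\mathcal G(\mathcal T_\varepsilon)$. Then there are $r_j\in\mathcal C$ and $\theta_j=(P_j,b_j)\to\theta_0$, with $P_j\in\mathcal P$, such that $\mathsf{RL}^{\theta_j}(r_j)\ne\mathsf{RL}^{\theta_j}(r^E)$.

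Choose $\mu_j\in\mathsf{RL}^{\theta_j}(r^E)$. By Lemma 3.2, $\mu_j\to\mu^E$, so for large $j$ there is a multiplier $y_j\in\Lambda^{\theta_j}(r^E,\mu_j)$. Along a subsequence, $r_j\to r\in\mathcal C$ and $y_j\to y\in\Lambda$. Write $y=\sum_B\alpha_By^B$ as a convex combination of some of the vertices, with all $\alpha_B>0$.

Fix one of these $B$. For large $j$, the matrix $M_B(P_j)$ is injective. Since $r_j-r^E\in\mathcal W_B$, there is a unique $u_j^B$ supported in $B$ with
$$r_j-r^E-Gu_j^B\in\mathcal U^{P_j}.$$
By continuity of the pseudoinverse, $u_j^B\to u^B$, where $r-r^E-Gu^B\in\mathcal U^{P_0}$. Then $r-\nabla f(\mu^E)-G(y^B+u^B)\in\mathcal U^{P_0}$. As $r\in\mathcal D$ and $M_B(P_0)$ is injective, $y^B+u^B$ is positive on $B$.

Set $y_j':=y_j+\sum_B\alpha_Bu_j^B$, so that $r_j-\nabla f(\mu_j)-Gy_j'\in\mathcal U^{P_j}$. Outside $\operatorname{supp}y$, the vectors $y_j$ and $y_j'$ agree. On $\operatorname{supp}y$, their limits $y$ and $\sum_B\alpha_B(y^B+u^B)$ are both positive. So for large $j$, the vector $y_j'$ is a multiplier of $r_j$ at $\mu_j$ with the same support as $y_j$. Lemma 3.1(b) gives a contradiction.

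**Step 2: Isolating a binding set.** Let $r\in\mathcal G(\mathcal T_\varepsilon)$ and let $B$ be binding. Slightly raise the thresholds outside $B$ to obtain $\theta_1=(P_0,b_1)\in\mathcal T_\varepsilon\cap\mathfrak T$. Conditions (i) and (ii) of Definition 5.1, applied to $y^B$, give
$$\mathcal I^{\theta_1}(\mu^E)=B,\qquad\mathsf{RL}^{\theta_1}(r^E)=\{\mu^E\}.$$
For $P\in\mathcal P$ near $P_0$, take a common solution for $r$ and $r^E$ at $(P,b_1)$. By Lemma 3.2, it is near $\mu^E$ and its active set lies in $B$. Lemma 3.1(a) gives $r-r^E\in\operatorname{span}M_B(P)$. By Proposition 3.4(a), $r-r^E\in\mathcal W_B$.

Moreover, $r$ has a multiplier $w^B\in\Lambda^{\theta_1}(r,\mu^E)$, which is non-negative and supported in $B$. For $0\le t<1$, the vector $(1-t)y^B+tw^B$ is positive on $B$. This holds for every binding set, so $(1-t)r^E+tr\in\mathcal D$. Hence $r\in\operatorname{cl}\mathcal D$.

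**Step 3: Strict positivity.** Suppose $w_i^B=0$ for a safety constraint $i\in B$. Raise its threshold slightly as well, obtaining $\theta_2\in\mathcal T_\varepsilon$. The multiplier $w^B$ shows that $\mu^E$ is optimal for $r$ at $\theta_2$, and hence for $r^E$. So $r^E$ has a multiplier supported in $B\setminus\{i\}$. By injectivity of $M_B(P_0)$ it equals $y^B$, a contradiction.

If $\mu^E>0$, then $B$ contains only safety constraints. If $r$ is regular, then $w^B\in\Lambda^{\theta_0}(r,\mu^E)$ is positive on $B\cap\mathcal Z$ by (i). In either case $w^B$ is positive on $B$ for every binding set, so $r\in\mathcal D$. This proves the theorem.

For the corollary, apply the theorem at each $\theta\in\mathcal T$. Since $\mathcal T$ is relatively open, this gives $\mathcal G(\mathcal T)\subseteq\mathcal D^\theta\subseteq\mathcal G(\{\theta\})$. Now intersect over $\theta$. ∎

### C.3 Proof of Proposition 5.6

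For $P$ near $P_0$, the matrix $M_B(P)$ is injective. By Lemma 3.2, every solution for $r^E$ at $(P,b_0)$ has active set $B$ and a multiplier that is positive on $B$. By Lemma 3.1, the set $\mathcal G(\{(P,b_0)\})$ lies in $r^E+\operatorname{span}M_B(P)$ and contains a neighborhood of $r^E$ in that space. The dimension in question is therefore that of $\bigcap_i\operatorname{span}M_B(P_i)$.

Each of these subspaces has codimension $q$ and contains $\mathcal V:=\operatorname{span}[\mathbf 1,G_B]$, which has dimension $|B|+1$. This gives the lower bound.

By (5), every subspace of codimension $q$ containing $\mathcal V$ equals $\operatorname{span}M_B(P)$ for some $P\in\operatorname{aff}\mathfrak P$. Choosing coordinate subspaces of $\mathbb R^{nm}/\mathcal V$ shows that the bound is attained in $(\operatorname{aff}\mathfrak P)^\ell$. When all $M_B(P_i)$ are injective, the dimension of the intersection is the nullity of
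$$(x_1,\dots,x_\ell)\mapsto\big(M_B(P_i)x_i-M_B(P_1)x_1\big)_{i=2}^\ell.$$
The matrix of this map is affine in $(P_1,\dots,P_\ell)$. Outside the zero set of a nonzero polynomial, its nullity is at most the attained value. That zero set has measure zero. ∎
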